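\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{A Short Convergence Proof for the Momentum-Based Gradient Bilevel Method with Nonconvex Lower-Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel optimization minimizes one objective along the solutions of another. For lower-level problems that are nonconvex but satisfy the Polyak-{\L}ojasiewicz (PL) condition, the main theorem of Huang (2023) states that the single-loop method MGBiO finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. We give a short, self-contained proof with the same explicit constant, for both constrained and unconstrained problems. The key fact is that the square root of the lower-level optimality gap is Lipschitz in the upper-level variable. The theorem then follows by adding three one-line inequalities and completing a square. The original proof uses a step-size condition that the printed theorem omits. We keep this condition, in a weaker form, and show by an example that the theorem is false without it.
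\end{abstract}

\section{Introduction}
Bilevel problems arise whenever a decision is evaluated through the solution of a second optimization problem, as in hyperparameter tuning and meta learning. We study
\begin{align}
 \min_{x\in\X}\ & F(x)=f(x,y^*(x)) & \mbox{(Upper-Level)} \label{eq:problem}\\
 \mbox{s.t.}\ & y^*(x)=\arg\min_{y\in\R^p} g(x,y), & \mbox{(Lower-Level)}\nonumber
\end{align}
where $\X\subseteq\R^d$ is nonempty, closed and convex. Neither objective needs to be convex, but $g(x,\cdot)$ satisfies the PL condition~\citep{polyak}.

Earlier analyses fall into two groups. The first assumes that $g(x,\cdot)$ is \textbf{strongly convex}~\citep{ghadimi}. A gradient step then contracts the distance to $y^*(x)$. Recent analyses of single-loop methods in this setting use the small-gain theorem~\citep{li} or unroll recursions for unsquared error norms~\citep{zhou}. Under the PL condition, a gradient step need not contract that distance.

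The second group assumes the \textbf{PL condition}. It includes value-function and penalty methods~\citep{bome,shen,chenxu}, an alternating method~\citep{galet}, Huang's MGBiO~\citep{huang}, and a later Hessian/Jacobian-free method~\citep{huang24}. The proof of \citep[Theorem~1]{huang} is the only proof of that theorem we know. It uses the potential $F+\Delta$, where $\Delta(x,y)=g(x,y)-\min_z g(x,z)$ is the lower-level gap. Potentials of this form had already been used for PL minimax problems~\citep{yang,chenyao}. The main work in \citep{huang} is its Lemma~4, a perturbed contraction for $\Delta$. That lemma is obtained by expanding $g$ in each variable, expanding the value function, and splitting the cross terms by Young's inequality. This suggests a question:
\begin{center}
\begin{tcolorbox}
\textbf{Can the same bound for MGBiO be proved without a contraction recursion for the lower-level error?}
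\end{tcolorbox}
\end{center}
It can. We keep Huang's potential and make two contributions.
\begin{itemize}
\item[(1)] We prove the bound of \citep[Theorem~1]{huang} by a direct descent argument (see Table~\ref{tab:1}). We account for the move in $y$ first. It is then an exact gradient step, and it lowers $\Delta$ by a multiple of $\|\nabla_yg\|^2$. The move in $x$ is controlled by the Lipschitz continuity of $\sqrt{\Delta}$, and all errors are charged to that one decrease.
\item[(2)] We correct the statement. As printed, it omits a step-size restriction on which its proof relies, and MGBiO can fail to converge without that restriction. Our theorem covers all the step sizes that the original argument uses.
\end{itemize}
The local-PL and stochastic theorems of \citep{huang} are not treated here.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Both give the bound $4\sqrt{R}/\sqrt{3T\gamma\eta}$.}
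\label{tab:1}
\small
\begin{tabular}{l|l|l}
\hline
\textbf{Task} & \textbf{Huang~\citep{huang}} & \textbf{This paper}\\ \hline
Smoothness of $F$, bias of the estimator & three perturbation estimates & one perturbation estimate\\
Move in $y$ & inexact gradient step at $x_{t+1}$ & exact gradient step at $x_t$\\
Effect on $\Delta$ of the move in $x$ & expansions of $g$ and $\min_y g$ & $\sqrt\Delta$ is Lipschitz\\
Combination & Young's inequality, contraction & one completed square\\ \hline
\end{tabular}
\end{table}

\subsection*{Notations}
Vectors carry the Euclidean norm and matrices the spectral norm. We write $\mathbb{P}_\X$ for the projection onto $\X$, and $\mathcal{G}(x,w,\gamma)=\frac1\gamma\big(x-\mathbb{P}_\X(x-\gamma w)\big)$ for the gradient mapping. The map $\Pi_C$ projects a vector onto the ball of radius $C$. The map $\hat\Pi_C$ clips the singular values of a matrix at $C$, and $\mathcal{S}_{[\mu,L_g]}$ clips the eigenvalues of a symmetric matrix to $[\mu,L_g]$. The \emph{descent lemma} is the bound $\phi(z')\le\phi(z)+\langle\nabla\phi(z),z'-z\rangle+\frac L2\|z'-z\|^2$, valid when $\nabla\phi$ is $L$-Lipschitz on the segment $[z,z']$.

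\section{Preliminaries}
\subsection{Assumptions}
The functions $f$, $g$ and $\nabla_yg$ are continuously differentiable on $\R^d\times\R^p$. We work under the hypotheses of \citep[Theorem~1]{huang}, including the uniqueness of $y^*(x)$ imposed in its Section~3.2.1. Unless we say otherwise, they are required only for $x\in\X$ and $y\in\R^p$.

\begin{assumption}\label{ass:1}
$g(x,\cdot)$ has a unique minimizer $y^*(x)$, and $\|\nabla_yg(x,y)\|^2\ge2\mu\Delta(x,y)$ with $\mu>0$.
\end{assumption}
\begin{assumption}\label{ass:2}
All eigenvalues of $\nabla^2_{yy}g(x,y^*(x))$ lie in $[\mu,L_g]$.
\end{assumption}
\begin{assumption}\label{ass:3}
$\|\nabla_yf(x,y^*(x))\|\le C_{fy}$ and $\|\nabla^2_{xy}g(x,y^*(x))\|\le C_{gxy}$. In each variable separately, $\nabla_xf$ and $\nabla_yf$ are $L_f$-Lipschitz, and $\nabla_xg$ and $\nabla_yg$ are $L_g$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:4}
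In each variable separately, $\nabla^2_{xy}g$ is $L_{gxy}$-Lipschitz and $\nabla^2_{yy}g$ is $L_{gyy}$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:5}
$F^*=\inf_{x\in\X}F(x)>-\infty$.
\end{assumption}

Put $\kappa=C_{gxy}/\mu$ and
\[
 (\ell_1,\ell_2,\ell_3,\ell_4)=\Big(L_f,\ \frac{C_{fy}L_{gxy}}{\mu},\ \frac{\kappa C_{fy}L_{gyy}}{\mu},\ \kappa L_f\Big).
\]
In this notation the constants of \citep{huang} are
\[
 L_F=(1+\kappa)\sum_i\ell_i,\qquad \hat L^2=4\sum_i\ell_i^2,\qquad
 L_G=(1+\kappa)^2L_g+(1+\kappa)C_{gy}\frac{L_{gxy}+\kappa L_{gyy}}{\mu}.
\]
The constant $C_{gy}\ge0$ is not specified there. Our results hold for any fixed value of it, including $0$.

\subsection{Useful Lemmas}
MGBiO estimates $\nabla F(x)$ by
\[
 \hat\nabla f(x,y)=\nabla_xf(x,y)-\hat\Pi_{C_{gxy}}\big[\nabla^2_{xy}g(x,y)\big]\big(\mathcal{S}_{[\mu,L_g]}\big[\nabla^2_{yy}g(x,y)\big]\big)^{-1}\Pi_{C_{fy}}\big[\nabla_yf(x,y)\big].
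\]
The first lemma is the usual hyper-gradient estimate~\citep{ghadimi,huang}, with an allowance for clipping.

\begin{lemma}\label{lem:1}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, the map $y^*$ is continuously differentiable and $\kappa$-Lipschitz on $\X$, the gradient $\nabla F$ is $L_F$-Lipschitz on $\X$, and
\[
 \|\hat\nabla f(x,y)-\nabla F(x)\|\le\tfrac85\hat L\,\|y-y^*(x)\|.
\]
\end{lemma}

The second lemma concerns the square root of the gap. Fix $\Lambda$ in either of two ways:
\begin{itemize}
\item[(A)] $\Lambda=L_g^2/(2\mu)$, which is always allowed;
\item[(B)] $\Lambda=L_G$, which is allowed when Assumptions~\ref{ass:1}--\ref{ass:4} hold for all $x\in\R^d$ (the set $\X$ may still be a proper subset).
\end{itemize}

\begin{lemma}\label{lem:2}
Under Assumptions~\ref{ass:1}--\ref{ass:4}, for all $x,x'\in\X$ and $y\in\R^p$,
\begin{gather}
 \mu\|y-y^*(x)\|\le\sqrt{2\mu\Delta(x,y)}\le\|\nabla_yg(x,y)\|,\label{eq:qg}\\
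 \sqrt{\Delta(x',y)}\le\sqrt{\Delta(x,y)}+\sqrt\Lambda\,\|x'-x\|.\label{eq:root}
\end{gather}
\end{lemma}

Inequality \eqref{eq:qg} and its proof by gradient flow are well known~\citep{otto,karimi}. Inequality \eqref{eq:root} applies to $\Delta(\cdot,y)$ the classical idea that a nonnegative smooth function has a Lipschitz square root~\citep{glaeser}. Both lemmas are proved in full in Appendix~\ref{app:proof}.

\section{Momentum-Based Gradient Bilevel Method}
\subsection{Method}
Algorithm~\ref{alg:1} is Huang's method with a constant momentum parameter $\eta\in(0,1]$. Each $x_{t+1}$ is a convex combination of points of $\X$, so the iterates stay in $\X$.

\begin{algorithm}[ht]
\caption{MGBiO~\citep{huang}}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\gamma>0$, $\lambda>0$, $\eta\in(0,1]$, $x_1\in\X$, $y_1\in\R^p$;
\FOR{$t=1,\dots,T$}
\STATE $w_t=\hat\nabla f(x_t,y_t)$ and $v_t=\nabla_yg(x_t,y_t)$;
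\STATE $\tilde x_{t+1}=\mathbb{P}_\X(x_t-\gamma w_t)$ and $x_{t+1}=x_t+\eta(\tilde x_{t+1}-x_t)$;
\STATE $y_{t+1}=y_t-\eta\lambda v_t$;
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}
\begin{theorem}\label{th:1}
Let Assumptions~\ref{ass:1}--\ref{ass:5} hold, and run Algorithm~\ref{alg:1} with
\begin{equation}\label{eq:printed}
 \gamma\le\min\Big(\frac1{2L_F\eta},\frac{\lambda\mu^2}{16\hat L^2}\Big),\qquad \lambda\le\frac1{2L_g\eta},
\end{equation}
and
\begin{equation}\label{eq:extra}
 \gamma\le\frac{\lambda\mu}{8\Lambda}.
\end{equation}
Then, with $R=F(x_1)-F^*+\Delta(x_1,y_1)$,
\begin{equation}\label{eq:main}
 \frac1T\sum_{t=1}^T\|\mathcal{G}(x_t,\nabla F(x_t),\gamma)\|
 \le\frac1T\sum_{t=1}^T\Big[\|w_t-\nabla F(x_t)\|+\frac1\gamma\|\tilde x_{t+1}-x_t\|\Big]
 \le\frac{4\sqrt R}{\sqrt{3T\gamma\eta}}.
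\end{equation}
When $\X=\R^d$, the left side equals $\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|$.
\end{theorem}

The step sizes do not depend on $T$, so $O(\epsilon^{-2})$ iterations give an $\epsilon$-stationary point.

\begin{remark}
Conditions \eqref{eq:printed} and conclusion \eqref{eq:main} are exactly those of \citep[Theorem~1]{huang}. Condition \eqref{eq:extra} is not printed there, but the proof invokes \citep[Lemma~4]{huang}, which restricts $\gamma$ in two ways.
\begin{itemize}
\item The proof of that lemma absorbs $4L_g^2\eta\gamma/\mu$ into $\eta\lambda\mu/2$, which amounts to $\gamma\le\lambda\mu^2/(8L_g^2)$. With choice (A), condition \eqref{eq:extra} is the weaker requirement $\gamma\le\lambda\mu^2/(4L_g^2)$.
\item The statement of that lemma assumes $\gamma\le\lambda\mu/(8L_G)$. This is \eqref{eq:extra} with choice (B).
\end{itemize}
If $L_g\le2\hat L$, and in particular if $L_g\le4L_f$, then \eqref{eq:printed} already implies \eqref{eq:extra} with choice (A). In that case the printed theorem holds word for word.
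\end{remark}

The next proposition shows that \eqref{eq:extra} cannot be dropped, and that the proviso in (B) cannot be dropped either. It plays no part in the proof of Theorem~\ref{th:1}.

\begin{proposition}\label{prop:1}
In each of the following cases there is an instance that satisfies Assumptions~\ref{ass:1}--\ref{ass:5} and \eqref{eq:printed}, and for which the left side of \eqref{eq:main} does not tend to $0$:
\begin{itemize}
\item[(i)] $\X=\R$ and $g(x,\cdot)$ is strongly convex;
\item[(ii)] $\X$ is a disc, the assumptions are imposed only for $x\in\X$, and $\gamma=\lambda\mu/(8L_G)$.
\end{itemize}
\end{proposition}

\section{Conclusions}
MGBiO is a descent method for $F+\Delta$. The gradient step in $y$ pays both for the bias of the hyper-gradient estimator and for the growth of the gap when $x$ moves. Because $\sqrt\Delta$ is Lipschitz in $x$, checking this reduces to one quadratic form in two scalars. This gives Huang's bound with its original constant, once the omitted step-size condition is restored.

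\appendix
\section{Appendix}
\subsection{Convergence Analysis of MGBiO}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Write $(q,J,H,h)=(\nabla_xf,\nabla^2_{xy}g,\nabla^2_{yy}g,\nabla_yf)$. By Assumption~\ref{ass:2} and the implicit function theorem, the equation $\nabla_yg=0$ has a $C^1$ solution near $(x,y^*(x))$. This solution agrees with $y^*$ on $\X$, since critical points of a PL function are minimizers. (It also defines the derivatives at boundary points of $\X$.) Its Jacobian $-H^{-1}J^T$ has norm at most $\kappa$ on the convex set $\X$, so $y^*$ is $\kappa$-Lipschitz. By the chain rule, $\nabla F(x)$ is $q-JH^{-1}h$ evaluated at $(x,y^*(x))$.

Take two quadruples that both satisfy $\|J\|\le C_{gxy}$, $H\succeq\mu I$ and $\|h\|\le C_{fy}$. Change one entry at a time, and use $H^{-1}-(H')^{-1}=H^{-1}(H'-H)(H')^{-1}$. The two values of $q-JH^{-1}h$ then differ by at most
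\begin{equation}\label{eq:pert}
 \|q-q'\|+\frac{C_{fy}}\mu\|J-J'\|+\frac{\kappa C_{fy}}\mu\|H-H'\|+\kappa\|h-h'\|.
\end{equation}
For the quadruples at $(x,y^*(x))$ and $(x',y^*(x'))$, this is at most $\sum_i\ell_i(1+\kappa)\|x-x'\|=L_F\|x-x'\|$.

Now compare the quadruple at $(x,y^*(x))$ with the clipped quadruple at $(x,y)$. The map $\Pi_{C_{fy}}$ is nonexpansive and fixes $\nabla_yf(x,y^*(x))$. Clipping moves a matrix $A$ by the largest distance from its eigenvalues (or singular values) to the allowed interval. For any $B$ in the target set, that distance is at most $\|A-B\|$, so the clipped matrix is within $2\|A-B\|$ of $B$.\footnote{The factor $1$ used in \citep{huang} is not valid in the spectral norm. For $A=\mathrm{diag}(5,1)$ and $B=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ we have $\|\mathcal{S}_{[2,5]}[A]-B\|=(1+\sqrt{13})/2>\sqrt5=\|A-B\|$.} Hence \eqref{eq:pert} is at most $(\ell_1+2\ell_2+2\ell_3+\ell_4)\|y-y^*(x)\|$. By Cauchy--Schwarz, the coefficient is at most $\frac{\sqrt{10}}2\hat L\le\frac85\hat L$.
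\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
The second inequality in \eqref{eq:qg} is the PL condition. For the first, follow the flow $\dot z=-\nabla_yg(x,z)$ from $z(0)=y$. The flow is stationary once $\Delta(x,z)=0$, and until then
\[
 -\frac{d}{d\tau}\sqrt{\Delta(x,z)}=\frac{\|\nabla_yg(x,z)\|^2}{2\sqrt{\Delta(x,z)}}\ge\sqrt{\mu/2}\,\|\dot z\|.
\]
So the path has length at most $\sqrt{2\Delta(x,y)/\mu}$. It therefore converges to a critical point, which must be $y^*(x)$. This proves \eqref{eq:qg}.

Since $\nabla_yg(x,y^*(x))=0$, the chain rule gives $\nabla_x\Delta(x,y)=\nabla_xg(x,y)-\nabla_xg(x,y^*(x))$. We claim that $\|\nabla_x\Delta\|^2\le4\Lambda\Delta$.
\begin{itemize}
\item[(A)] By \eqref{eq:qg}, $\|\nabla_x\Delta\|^2\le L_g^2\|y-y^*(x)\|^2\le2L_g^2\Delta/\mu=4\Lambda\Delta$.
\item[(B)] Here $\nabla_x\Delta(\cdot,y)$ is Lipschitz on $\R^d$ with constant $(2+\kappa)L_g\le2\Lambda$. The descent lemma gives $0\le\Delta\big(x-\frac1{2\Lambda}\nabla_x\Delta,\,y\big)\le\Delta-\frac1{4\Lambda}\|\nabla_x\Delta\|^2$.
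\end{itemize}
Thus, for every $\varepsilon>0$, the gradient of $\sqrt{\Delta(\cdot,y)+\varepsilon}$ has norm at most $\sqrt\Lambda$ on $\X$. Integrating along $[x,x']$ and letting $\varepsilon\to0$ gives \eqref{eq:root}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $\Omega_t=F(x_t)+\Delta(x_t,y_t)$ and $\alpha=\gamma\eta$, and put
\[
 s_t=\frac1\gamma\|\tilde x_{t+1}-x_t\|,\qquad e_t=\|w_t-\nabla F(x_t)\|,\qquad u_t=\sqrt{\lambda/\gamma}\,\|v_t\|.
\]
Then $\|x_{t+1}-x_t\|=\alpha s_t$. Lemma~\ref{lem:1}, inequality \eqref{eq:qg} and the step-size conditions give
\begin{equation}\label{eq:small}
 e_t\le\frac{8\hat L}{5\mu}\|v_t\|\le\frac25u_t,\qquad
 2\sqrt{\Lambda\Delta(x_t,y_t)}\le\sqrt{\frac{2\Lambda}\mu}\,\|v_t\|\le\frac12u_t,\qquad
 \Lambda\alpha\le\frac{\eta\lambda\mu}8\le\frac1{16}.
\end{equation}
The difference $\Omega_{t+1}-\Omega_t$ is the sum of the three left sides below:
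\begin{align}
 F(x_{t+1})-F(x_t)&\le\alpha\big(e_ts_t-\tfrac34s_t^2\big),\label{eq:a}\\
 \Delta(x_t,y_{t+1})-\Delta(x_t,y_t)&\le-\tfrac34\eta\lambda\|v_t\|^2=-\tfrac34\alpha u_t^2,\label{eq:b}\\
 \Delta(x_{t+1},y_{t+1})-\Delta(x_t,y_{t+1})&\le2\alpha s_t\sqrt{\Lambda\Delta(x_t,y_{t+1})}+\Lambda\alpha^2s_t^2
 \le\alpha\big(\tfrac12u_ts_t+\tfrac1{16}s_t^2\big).\label{eq:c}
\end{align}
Inequality \eqref{eq:a} is the descent lemma for $F$, with $L_F\alpha\le\frac12$ and the projection inequality $\langle w_t,\tilde x_{t+1}-x_t\rangle\le-\gamma s_t^2$. Inequality \eqref{eq:b} is the descent lemma for $g(x_t,\cdot)$, with $L_g\eta\lambda\le\frac12$. For \eqref{eq:c}, square \eqref{eq:root}, note that $\Delta(x_t,y_{t+1})\le\Delta(x_t,y_t)$ by \eqref{eq:b}, and apply \eqref{eq:small}.

Adding the three inequalities and using $e_t\le\frac25u_t$, we get
\begin{align*}
 \frac{\Omega_t-\Omega_{t+1}}\alpha
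 &\ge\frac{11}{16}s_t^2-\frac9{10}s_tu_t+\frac34u_t^2\\
 &=\frac3{16}\Big(s_t+\frac25u_t\Big)^2+\frac12\Big(s_t-\frac65u_t\Big)^2+\frac3{20}s_tu_t
 \ \ge\ \frac3{16}(s_t+e_t)^2.
\end{align*}
Since $\Omega_{T+1}\ge F^*$, summing over $t$ gives $\sum_{t=1}^T(s_t+e_t)^2\le16R/(3\alpha)$. Cauchy--Schwarz now yields the second inequality in \eqref{eq:main}. The first holds because $\|\mathcal{G}(x_t,w_t,\gamma)\|=s_t$ and $\mathcal{G}(x_t,\cdot,\gamma)$ is nonexpansive. Finally, $\mathcal{G}(x,w,\gamma)=w$ when $\X=\R^d$.
\end{proof}

\subsection{Necessity of the Additional Step-Size Condition}
In both examples the iterates circle forever. Related non-convergence examples for gradient descent-ascent under PL conditions appear in \citep{mourrat,ha}.

\begin{proof}[Proof of Proposition~\ref{prop:1}(i)]
Let $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-\frac12$ otherwise. With $c=10^{-3}$, set
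\[
 g(x,y)=\tfrac12(y-x)^2,\qquad f(x,y)=c\big(2\phi(y)-\phi(x)\big).
\]
Then $F=c\phi\ge0$. The assumptions hold with $\mu=L_g=C_{gxy}=1$, $L_f=C_{fy}=2c$ and $L_{gxy}=L_{gyy}=0$, so $L_F=8c$ and $\hat L^2=32c^2$. The parameters $\eta=1$, $\gamma=50$, $\lambda=1/19$ satisfy \eqref{eq:printed} strictly. On $[-1,1]^2$ the algorithm reads
\[
 \begin{pmatrix}x_{t+1}\\y_{t+1}\end{pmatrix}
 =\begin{pmatrix}21/20&-1/10\\1/19&18/19\end{pmatrix}\begin{pmatrix}x_t\\y_t\end{pmatrix}.
\]
This matrix has determinant $1$ and trace $759/380\in(0,2)$, so it is similar to a rotation by some $\theta\in(0,\pi)$. From a sufficiently small starting point with $x_1\ne0$, the orbit stays in $[-1,1]^2$, and $x_t=A\cos(t\theta+\theta_0)$ with $A>0$. Hence
\[
 \frac1T\sum_{t=1}^T|F'(x_t)|\ge\frac c{AT}\sum_{t=1}^Tx_t^2\longrightarrow\frac{cA}2>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}(ii)]
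Identify $\R^2$ with $\mathbb{C}$, write $y=re^{i\theta}$, and let $\X=\{|x|\le\delta\}$ for a small $\delta\in(0,\frac12]$. Fix a smooth function $a$ supported in $(\frac12,\frac32)$ with $|a'|\le\frac14$ and $a_0=a(1)>0$. Then $|a|\le\frac18$. For $k\in[-1/a_0,0]$ and $b\in\mathbb{C}$, to be chosen, set
\[
 g(x,y)=\frac{r^2}2+\frac{a(r)}\delta\,\mathrm{Re}\big(\bar x\,e^{i(\theta+k(r-1))}\big),\qquad
 f(x,y)=\frac{|x|^2}2+\mathrm{Re}(\bar xby).
\]

\emph{The assumptions.} Let $x\in\X$. On the annulus $\frac12\le r\le\frac32$ we have $\partial_rg-k\,\partial_\theta g\ge r-|a'|\ge r/2$, and elsewhere $\nabla_yg=y$. So $\|\nabla_yg\|$ is at least a fixed positive multiple of $r$. As $g(x,\cdot)$ is coercive, $y^*(x)=0$ and $\Delta=g\le r^2$. The PL condition therefore holds with some $\mu\in(0,1]$ independent of $\delta$ and $k$. At $y=0$ we have $\nabla^2_{yy}g=I$ and $\nabla^2_{xy}g=0$, and $F(x)=|x|^2/2$. The remaining assumptions hold with
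\[
 C_{gxy}=\mu,\qquad L_g=L_{gxy}=L_{gyy}=K/\delta,\qquad L_f=1+|b|,\qquad C_{fy}=(1+|b|)\delta,
\]
where $K\ge1$ depends only on $a$. Take $\eta=1$, $\lambda=1/(2L_g)=\Theta(\delta)$ and $\gamma=\lambda\mu/(8L_G)=\Theta(\delta^2)$.

\emph{The choice of $k$ and $b$.} Start at $(x_1,y_1)=(i\delta,1)$, where $v_1=1+a_0k+ia_0$. The modulus of $\omega=1-\lambda v_1$ is above $1$ at $k=-1/a_0$ and below $1$ at $k=0$. Choose $k$ so that $|\omega|=1$. Next,
\[
 w_1=x_1+b-JH^{-1}(\bar bx_1),
\]
where the clipped matrices $J,H$ do not depend on $b$ and satisfy $\|JH^{-1}\|\le1$. The real-linear map $b\mapsto w_1-x_1$ is thus within $\delta\le\frac12$ of the identity. Since $\lambda v_1x_1/\gamma=O(1)$, we can choose $b=O(1)$ so that $w_1=\lambda v_1x_1/\gamma$. Then $L_F$ and $\hat L$ are $O(1)$, so \eqref{eq:printed} holds for small $\delta$.

\emph{The orbit.} These choices give $(x_2,y_2)=\omega\,(x_1,y_1)$. Rotating $x$ and $y$ by a common angle preserves $f$, $g$ and $\X$, and commutes with clipping. Hence $(x_t,y_t)=\omega^{t-1}(x_1,y_1)$ for all $t$. For small $\delta$ we have $\gamma\le1$, and so $\|\mathcal{G}(x_t,\nabla F(x_t),\gamma)\|=|x_t|=\delta$ for every $t$.
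\end{proof}

\end{document}
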